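# On Surjectivity Results for Monotone Superposition Operators: The Role of Balanced Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on $\mathbb R^m$, acting pointwise on integrable functions on $(0,1)$. We determine when Rockafellar's surjectivity theorem, in its version for the sum of the graphs, holds in $L^1\times L^1$ for all bounded data and all monotone perturbations with nonempty graph in $L^\infty\times L^\infty$. This happens if and only if the Fitzpatrick function of $T$ is finite-valued and $T$ satisfies a weak symmetry condition, which we call balance. In particular, there is a skew-symmetric operator $K$ for which $Ku+u+u_+^3=1$ has no weak solution. Nonexistence also occurs for a degenerate second order system whose law is strongly monotone and Lipschitz at each point, with constants controlled by a function lying in every $L^r$, $r<\infty$.

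*Keywords:* Monotone operator, Fitzpatrick function, surjectivity, superposition operator, nonstandard growth, weak solution

*2020 Mathematics Subject Classification:* 47H05, 47H30, 47J05, 35D30

## 1. Introduction

Rockafellar [17] proved that, in a reflexive Banach space $X$, the sum of a maximal monotone operator $S$ and the duality mapping $J$ is onto. Simons [19] gave this result the form $\mathcal G(S)+\mathcal G(-J)=X\times X^*$, and Martínez-Legaz [13] showed that $J$ can be replaced by any maximal monotone operator $T$ with finite-valued Fitzpatrick function. Rocco and Martínez-Legaz [16] removed reflexivity for operators of type (D), obtaining
$$X\times X^*\subseteq \mathcal G(\widetilde S)+\mathcal G(-\widetilde T),$$
where the tilde denotes Gossez's extension to the bidual [9].

In applications, $T$ is typically a superposition operator generated by a monotone law on $\mathbb R^m$, and growth conditions serve to fit it into a dual pair of spaces. One assumes power growth in the theory of Minty and Browder [1, 15], or growth governed by an even convex function in the Orlicz and Musielak–Orlicz theories [3, 5, 11]. When the upper and lower growth rates differ, existence is studied under further assumptions, such as a bound on the gap between them [2, 22].

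The hypothesis of [13], read in $\mathbb R^m$, mentions no function space. It says that $\langle\xi,\eta\rangle$ grows faster than $|\xi|+|\eta|$ along the graph, so that energy bounds give weak compactness in $L^1\times L^1$. It is natural to ask whether this alone yields solutions in $L^1\times L^1$, where the duality product is only partially defined.

We show that it does not, and we identify exactly what is missing. Call $T$ *balanced* if, for some constant $C$,
$$\langle \xi-\xi',\eta-\eta'\rangle\le C\bigl(1+|\langle\xi,\eta\rangle|+|\langle\xi',\eta'\rangle|\bigr)\qquad\forall (\xi,\eta),(\xi',\eta')\in\mathcal G(T).$$
Our main result, Theorem 4.3, concerns a fixed maximal monotone operator on $\mathbb R^m$. It states that the surjectivity theorem holds in $L^1\times L^1$, for all bounded data and all monotone $S$ with nonempty graph in $L^\infty\times L^\infty$, if and only if $T$ is balanced and has a finite-valued Fitzpatrick function.

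The substantial part is necessity. Every unbalanced law, however regular, fails against some linear skew constraint, and the failure excludes all integrable solutions. For instance, let $p,q>1$. The equation
$$Ku+u_+^{p-1}-u_-^{q-1}=f$$
is weakly solvable for all skew-symmetric $K$ acting between bounded functions and all bounded $f$ precisely when $p=q$. Earlier failures of surjectivity or maximality, from Gossez [10] to Yang [21], rest on specially constructed operators on nonreflexive spaces. Here the nonlinearity is a prescribed function of one real variable. We know of no earlier result in which symmetry of growth is shown to be necessary for existence.

The sufficiency proof combines known tools: a finite intersection argument of Debrunner–Flor type [6], the use of convex representations as variational principles [8], and passage to a maximal extension. For necessity we think in terms of Minty's monotone networks [14]. An unbalanced law can imitate an ideal diode, and we wire such diodes into an infinite binary tree whose equations have no measurable solution. This last step is in the spirit of examples of Tsirelson [20] and Simon [18].

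Section 2 fixes the notation. Section 3 proves sufficiency, allowing the law to depend measurably on the point. Section 4 proves the characterization, and Section 5 makes it explicit for scalar equations. Section 6 gives a counterexample for a degenerate system of differential equations.

## 2. Notation and preliminary results

Let $Z=\mathbb R^m\times\mathbb R^m$, with the Euclidean norm. For $z=(\xi,\eta)$ and $z'=(\xi',\eta')$, put
$$\pi(z)=\langle\xi,\eta\rangle,\qquad [z,z']=\langle\xi,\eta'\rangle+\langle\xi',\eta\rangle,$$
so that $\pi(z-z')=\pi(z)-[z,z']+\pi(z')$. If $\bar z=\sum_i t_iz_i$ is a convex combination, then
$$\sum_i t_i\pi(w-z_i)=\pi(w-\bar z)+\frac12\sum_{i,j}t_it_j\pi(z_i-z_j).\tag{1}$$

Let $T:\mathbb R^m\rightrightarrows\mathbb R^m$ be maximal monotone, with graph $G$. Its Fitzpatrick function is $\varphi_T(z)=\sup_{g\in G}\{[z,g]-\pi(g)\}$. We denote by $\sigma_T$ the largest lower semicontinuous convex function not exceeding $\pi$ on $G$.

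**Theorem 2.1 ([4, 7, 15]).**

(a) *For each $y\in\mathbb R^m$ there is exactly one $\gamma(y)=(\xi,\eta)\in G$ with $\xi+\eta=y$, and $\gamma$ is continuous.*

(b) *One has $\sigma_T(w)=\sup_z\{[w,z]-\varphi_T(z)\}$ and $\pi\le\varphi_T\le\sigma_T$. Moreover, $\sigma_T(w)=\pi(w)$ if and only if $w\in G$.*

Let $(\Omega,\mu)$ be a finite measure space, and write $L^r$ for $L^r(\Omega;Z)$ when no confusion can arise. Consider a family $(T_\omega)_{\omega\in\Omega}$ of maximal monotone operators on $\mathbb R^m$, with associated objects $G_\omega,\gamma_\omega,\varphi_\omega,\sigma_\omega$. It is *measurable* if $\omega\mapsto\gamma_\omega(y)$ is measurable for every $y$.

**Definition 2.2.** We consider two conditions on a measurable family.

**(F)** For every $z\in Z$, the function $\omega\mapsto\varphi_\omega(z)$ is integrable.

**(B)** There are a constant $C\ge0$ and an integrable function $b$ such that, for a.e. $\omega$,
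$$\pi(g-g')\le C\bigl(|\pi(g)|+|\pi(g')|\bigr)+b(\omega)\qquad\forall g,g'\in G_\omega .$$

For a constant family, (F) means that $\varphi_T$ is finite-valued and (B) means that $T$ is balanced. Under (F), the suprema giving $\varphi_\omega$ and $\sigma_\omega$ can be taken over fixed countable sets of parameters. Hence these functions are jointly measurable, after a null set is discarded. We usually omit the index $\omega$.

**Lemma 2.3.** *Assume* (F).

(a) *For each $R\ge0$ there is an integrable $c_R\ge0$ such that $\varphi(z)\le c_R$ for $|z|\le R$, and*
$$\sigma(w)\ge R|w|-c_R\qquad\forall w\in Z.\tag{2}$$

(b) *If $v\in L^\infty$, the translated graphs $G_\omega-v(\omega)$ satisfy* (F). *They satisfy* (B) *if and only if the original graphs do.*

(c) *If* (B) *holds, there are $C'>0$ and an integrable $b'$ such that*
$$|[w,w']|\le C'\bigl(\sigma(w)+\sigma(w')\bigr)+b'\qquad\forall w,w'\in Z.$$

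**Proof.** (a) By convexity, the values of $\varphi$ on the ball are bounded by its largest value at a vertex of $[-R,R]^{2m}$. Then (2) follows from Theorem 2.1(b).

(b) The translated Fitzpatrick function is $\varphi(z+v)-[z,v]-\pi(v)$, which is integrable. With $R=2\|v\|_\infty$, inequality (2) gives $|[g,v]|\le\frac12(\pi(g)+c_R)$ on $G$. Hence each of $|\pi(g)|$ and $|\pi(g-v)|$ is at most twice the other plus an integrable function. The quantity $\pi(g-g')$ is unaffected by translation.

(c) On $G$ we have $|\pi|\le\pi+2c_0$. Since $[g,g']=\pi(g)+\pi(g')-\pi(g-g')$ and $\pi(g-g')\ge0$, the inequality holds on $G\times G$ with $C'=C+1$ and a suitable $b'$. Its left-hand side is convex and continuous in each variable. By the definition of $\sigma$, it therefore extends first to all $w$ and then to all $w'$. ∎

**Remark 2.4.** (a) By (2), $\varphi_T$ is finite-valued if and only if $\pi(g)/|g|\to+\infty$ as $|g|\to\infty$ in $G$.

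(b) Odd operators satisfy (B). Indeed, $\pi(g+g')\ge0$ gives $\pi(g-g')\le2\pi(g)+2\pi(g')$.

(c) Condition (B) also follows from the assumption $\langle\xi,\eta\rangle\ge c\,(M(\omega,\xi)+M^*(\omega,\eta))$ on $G_\omega$, used in [3]. This is Young's inequality together with the evenness of $M(\omega,\cdot)$.

We call a linear subspace $L\subseteq L^\infty$ *null* if $\int\pi(z)\,d\mu=0$ for all $z\in L$. For $w\in L^1$, we write $w\perp L$ if $\int[w,z]\,d\mu=0$ for all $z\in L$.

Finally, let $\Sigma=\{0,1\}^{\mathbb N}$ carry the fair coin-tossing measure $\mathbb P$. Let $\iota_n:\Sigma\to\Sigma$ change the $n$-th digit.

**Lemma 2.5.** *If $\theta:\Sigma\to\mathbb R$ is bounded and measurable, then $\|\theta-\theta\circ\iota_n\|_{L^1(\mathbb P)}\to0$.*

**Proof.** This is clear for functions of finitely many digits. These are dense in $L^1(\mathbb P)$, and each $\iota_n$ preserves $\mathbb P$. ∎

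## 3. The sum of the graphs

The superposition operator $\mathbf T$ of a measurable family is defined by
$$\mathcal G(\mathbf T)=\{w\in L^1:\ w(\omega)\in G_\omega\text{ a.e., }\pi(w)\text{ integrable}\}.$$
Let $S$ be an operator with $\mathcal G(S)\subseteq L^\infty$, monotone with respect to $\int\pi$. By analogy with Gossez's extension, we put
$$\mathcal G(\widetilde S)=\Bigl\{z\in L^1:\ \pi(z)\text{ integrable},\ \int\pi(z-s)\ge0\ \ \forall s\in\mathcal G(S)\Bigr\}.$$
A set $N$ of functions is *antimonotone* if $\int\pi(z-z')\le0$ for all $z,z'\in N$.

**Lemma 3.1.** *Assume* (F) *and* (B)*, and let $N_0\subseteq L^\infty$ be nonempty and antimonotone. Then there is $w\in\mathcal G(\mathbf T)$ such that $\int\pi(w-z)\le0$ for all $z\in N_0$.*

**Proof.** Let $\mathcal D$ be the convex set of those $w\in L^1$ for which $\sigma(w)$ is integrable. It contains $g_0:\omega\mapsto\gamma_\omega(0)$, because $\pi(g_0)\le0$ and (2) holds.

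By Lemma 2.3(c), $[z,z']$ is integrable for all $z,z'\in\mathcal D\cup L^\infty$. Zorn's lemma therefore gives a set $N\supseteq N_0$ that is maximal among the antimonotone subsets of $\mathcal D\cup L^\infty$. For $z\in N$ and $w\in\mathcal D$, define
$$F_z(w)=\int\bigl(\sigma(w)-[w,z]+\pi(z)\bigr)=\int(\sigma-\pi)(w)+\int\pi(w-z).$$
The first integrand is convex and lower semicontinuous in $w$. It is bounded below by the integrable function $\pi(z)-\varphi(z)$.

Fix $z_0\in N_0$ and let $\mathcal C=\{w\in\mathcal D:F_{z_0}(w)\le1\}$. By (2), $\int\sigma(w)$ is bounded on $\mathcal C$, and $\mathcal C$ is bounded and uniformly integrable. By Fatou's lemma, $\mathcal C$ is closed in $L^1$ and every $F_z$ is lower semicontinuous on it. By convexity and the Dunford–Pettis theorem, $\mathcal C$ is weakly compact and every $F_z$ is weakly lower semicontinuous on it.

Let $z_1,\dots,z_n\in N$ and $0<\varepsilon<1$. We claim that some $w\in\mathcal D$ satisfies $F_{z_i}(w)<\varepsilon$ for $i=0,\dots,n$. Otherwise, separation in $\mathbb R^{n+1}$ gives convex weights $t_i$ such that $\sum_it_iF_{z_i}\ge\varepsilon$ on $\mathcal D$. Put
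$$\bar z=(\bar\xi,\bar\eta)=\sum_it_iz_i,\qquad g(\omega)=\gamma_\omega\bigl(\bar\xi(\omega)+\bar\eta(\omega)\bigr).$$
Then $g-\bar z$ has the form $(r,-r)$, so $\pi(g-\bar z)\le0$. Let $w_k$ equal $g$ where $|g|\le k$ and $g_0$ elsewhere. Then $w_k\in\mathcal D$ and $\sigma(w_k)=\pi(w_k)$. By (1) and the antimonotonicity of $N$,
$$\sum_it_iF_{z_i}(w_k)\le\int\pi(w_k-\bar z)\le\int_{\{|g|>k\}}\pi(g_0-\bar z)\longrightarrow0 .$$
This contradiction proves the claim.

By compactness, there is $w\in\mathcal C$ with $F_z(w)\le0$ for all $z\in N$. As $\sigma\ge\pi$, the set $N\cup\{w\}$ is antimonotone, so $w\in N$. Taking $z=w$ gives $\int(\sigma-\pi)(w)\le0$. Hence $w(\omega)\in G_\omega$ a.e. ∎

**Theorem 3.2.** *Let $(T_\omega)$ be a measurable family satisfying* (F) *and* (B)*. For every monotone $S$ with nonempty graph contained in $L^\infty$,*
$$L^\infty(\Omega;\mathbb R^m)\times L^\infty(\Omega;\mathbb R^m)\subseteq\mathcal G(\widetilde S)+\mathcal G(-\mathbf T).\tag{3}$$

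**Proof.** Let $(y,y^*)$ be bounded. The set
$$N_0=\{(y-s,\,s^*-y^*):(s,s^*)\in\mathcal G(S)\}$$
is antimonotone. For $w=(\xi,\eta)\in\mathcal G(\mathbf T)$, the conclusion of Lemma 3.1 says exactly that $(y-\xi,\,y^*+\eta)\in\mathcal G(\widetilde S)$. Adding $(\xi,-\eta)$ gives $(y,y^*)$. ∎

**Corollary 3.3.** *Assume* (F) *and* (B)*. For every null subspace $L$ and every $v\in L^\infty$, there is $w\in\mathcal G(\mathbf T)$ with $w-v\perp L$.*

**Proof.** Write $v=(v_1,v_2)$. Apply (3) to the point $(v_1,-v_2)$ and the operator with graph $\{(-\xi,\eta):(\xi,\eta)\in L\}$. We obtain $w\in\mathcal G(\mathbf T)$ with $\int\pi(w-v-tz)\le0$ for all $z\in L$ and $t\in\mathbb R$. The left-hand side is affine in $t$, so its slope vanishes. ∎

## 4. The necessity of balance

In this section $T$ is a single maximal monotone operator on $\mathbb R^m$, with graph $G$.

A *port of weight $\nu>0$* is a subspace $Y\subseteq Z$ of dimension $m+1$, together with a linear surjection $(d,j):Y\to\mathbb R^2$ such that
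$$\nu\,\pi(z)=-d(z)\,j(z)\qquad\forall z\in Y.$$
One may think of $d$ as a voltage and $j$ as a current. By monotonicity,
$$\bigl(d(z)-d(z')\bigr)\bigl(j(z)-j(z')\bigr)\le0\qquad\forall z,z'\in G\cap Y.\tag{4}$$

To construct a port, it suffices to define such coordinates on a plane $H\subseteq Z$. Indeed, $\pi$ then has signature $(m-1,m-1)$ on the $[\cdot,\cdot]$-orthogonal complement of $H$. So it vanishes on an $(m-1)$-dimensional subspace $H_0$ of that complement. Take $Y=H\oplus H_0$ and set $d=j=0$ on $H_0$.

The next lemma says that an unbalanced law contains almost ideal diodes.

**Lemma 4.1.** *Suppose that $\varphi_T$ is finite-valued and $T$ is not balanced. For all $W,\delta>0$ there is a port of weight $\nu\le1$ such that, on $G\cap Y$,*
$$dj\le\delta,\qquad d\le W\Rightarrow j\ge-\delta,\qquad j\le W\Rightarrow d\ge-\delta.\tag{5}$$
*If $m=1$, the coordinate $d$ can be taken to be a nonzero multiple of $\xi$.*

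**Proof.** There are $g,g'\in G$ for which, writing $p=\pi(g)$, $p'=\pi(g')$ and $R=-[g,g']$, the ratio $R/(1+|p|+|p'|)$ is as large as we wish. Let $a=W+1$. When the ratio is large, the equation $1+x^2pp'/R^2=x$ has a root $x\in[\frac12,2]$. Put $\nu=a^2x/R$. Then
$$a^2+\nu^2pp'/a^2=\nu R,$$
and $\nu(1+|p|+|p'|)$ is as small as we wish.

The vectors $g,g'$ are independent, since $R^2\ne4pp'$. On their span, define $(d,j)$ by
$$g\mapsto(a,-\nu p/a),\qquad g'\mapsto(-\nu p'/a,\,a).$$
The choice of $\nu$ gives $\nu\pi=-dj$ on this plane, so we obtain a port.

By (2), $\pi\ge-c_0$ on $G$. Hence $dj\le\nu c_0\le\delta$ once $\nu$ is small. If $d\le W<a$, then (4) with $z'=g$ gives $j\ge-\nu p/a\ge-\delta$. The last implication follows in the same way from $g'$.

If $m=1$, the identity $dj=-\nu\xi\eta$ shows that $d$ or $j$ is a multiple of $\xi$. Since (5) is symmetric, we may interchange them. ∎

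**Proposition 4.2.** *Suppose that $\varphi_T$ is finite-valued and $T$ is not balanced, and let $v\in Z\setminus G$. There is a null subspace $L\subseteq L^\infty((0,1);Z)$ such that no $w\in L^1$ satisfies both $w\in G$ a.e. and $w-v\perp L$.*

*If $m=1$, one can also arrange that $\eta=0$ is the only integrable function with $(0,\eta)\perp L$.*

**Proof.** By Lemma 2.3(b) we may assume $v=0$.

*Step 1: the ports.* As $0\notin G$, maximality gives $(\xi_0,\eta_0)\in G$ with $\langle\xi_0,\eta_0\rangle<0$. The coordinates $z=d\,(\xi_0,0)+j\,(0,\eta_0)$ define a port $Y_0$ of weight $\nu_0=-1/\langle\xi_0,\eta_0\rangle$. Put $\varepsilon_0=\frac12$ and $P_0=\nu_0c_0$. Comparing with $(\xi_0,\eta_0)$ in (4), we see that on $G\cap Y_0$,
$$dj\le P_0,\qquad \max\{d,j\}>\varepsilon_0.\tag{6}$$

For $n\ge1$, define recursively
$$M_n=\frac{P_{n-1}}{\varepsilon_{n-1}},\qquad\lambda_n=\frac{M_n+1}{\varepsilon_{n-1}},\qquad\varepsilon_n=\frac{\varepsilon_{n-1}}{2\lambda_n},\qquad P_n=2P_{n-1}+\varepsilon_n .$$
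Note that $\lambda_n\ge1$. Let $Y_n$, of weight $\nu_n\le1$, be the port given by Lemma 4.1 for $W=\lambda_nM_n$ and $\delta=\varepsilon_n$.

*Step 2: finite networks.* Let $E_0=Z$ and $E_n=E_{n-1}\times E_{n-1}\times Z$. These spaces carry the nondegenerate quadratic forms
$$q_0=\nu_0\pi,\qquad q_n(x_0,x_1,z)=q_{n-1}(x_0)+q_{n-1}(x_1)+\nu_n\pi(z).$$
We define subspaces $\Lambda_n\subseteq E_n$ and linear maps $(V,J):\Lambda_n\to\mathbb R^2$. For $n=0$, take $\Lambda_0=Y_0$ and $(V,J)=(d,j)$.

For $n\ge1$, consider $x=(x_0,x_1,z)\in\Lambda_{n-1}\times\Lambda_{n-1}\times Y_n$. Write $(V_s,J_s)$ for the values at $x_s$, and $(d,j)$ for the coordinates of $z$. We put $x$ in $\Lambda_n$ if
$$j=J_0,\qquad V_0+d=\lambda_nJ_1,\tag{7}$$
and we then set
$$V=V_0+d,\qquad J=J_0+V_1/\lambda_n.\tag{8}$$
These relations give
$$VJ=V_0J_0+V_1J_1+dj.\tag{9}$$

By induction, $q_n=-VJ$ on $\Lambda_n$. The two equations in (7) are independent, so induction also gives $\dim\Lambda_n=\frac12\dim E_n+1$.

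Let $L_n=\{x\in\Lambda_n:V=J=0\}$. By polarization, $L_n$ is $q_n$-orthogonal to $\Lambda_n$. Since $\dim L_n\ge\frac12\dim E_n-1$, the orthogonal complement of $L_n$ is exactly $\Lambda_n$. Note also that $L_n\times L_n\times\{0\}\subseteq L_{n+1}$.

*Step 3: the subspace $L$.* Let $\Omega=\{0,1,2,\dots\}\times\Sigma$, with the measure $2^{-n}\nu_n\mathbb P$ on the $n$-th copy of $\Sigma$. The total mass is finite. After normalization, $\Omega$ is isomorphic to $(0,1)$ modulo null sets, so we may work on $\Omega$.

Regard $(n,\omega)$ as a node of level $n$, whose children are $(n-1,0\omega)$ and $(n-1,1\omega)$. For $w:\Omega\to Z$, collect the values at a node and its descendants by setting
$$w^{0,\omega}=w(0,\omega),\qquad w^{n,\omega}=\bigl(w^{n-1,0\omega},\,w^{n-1,1\omega},\,w(n,\omega)\bigr)\in E_n.$$
If $z$ is bounded and vanishes above level $n$, then
$$\int_\Omega\pi(z)=2^{-n}\int_\Sigma q_n(z^{n,\omega})\,d\mathbb P(\omega).$$

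Let $L$ consist of the bounded $z$ which, for some $n$, vanish above level $n$ and satisfy $z^{n,\omega}\in L_n$ a.e. By Step 2, $L$ is a null subspace.

Let $w\in L^1$ satisfy $w\perp L$. Test against the elements of $L$ given by $z^{n,\omega}=1_A(\omega)x$, where $x\in L_n$ and $A\subseteq\Sigma$ is measurable. This yields
$$w^{n,\omega}\in\Lambda_n\quad\text{for all }n\text{ and a.e. }\omega.\tag{10}$$

*Step 4: short and open states.* A *state* of level $n$ is an element of $\Lambda_n$ all of whose $Z$-components lie in $G$. Call it *short* if $V\le\varepsilon_n$, and *open* if $J\le\varepsilon_n$. We claim that every state $x$ of level $n$ satisfies

(i) $VJ\le P_n$, and $x$ is not both short and open.

We also claim that, if $n\ge1$ and $x=(x_0,x_1,z)$, then:

(ii) at least one of $x_0,x_1$ is open;

(iii) if $x$ is short, then $x_0$ is short and $x_1$ is open;

(iv) if $x$ is open, then $x_0$ is open and $x_1$ is short.

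For $n=0$, assertion (i) is (6). Let $n\ge1$ and assume (i) at level $n-1$. Abbreviate $\varepsilon=\varepsilon_{n-1}$, $M=M_n$, $\lambda=\lambda_n$ and $\delta=\varepsilon_n=\varepsilon/(2\lambda)$. The bound $V_sJ_s\le P_{n-1}$ shows that
$$J_s>\varepsilon\Rightarrow V_s\le M,\qquad V_s>\varepsilon\Rightarrow J_s\le M.$$

To prove (ii), suppose that $J_0>\varepsilon$. Then $V_0\le M$. Also $j=J_0$ and $dj\le\delta$ give $d\le1$. Hence $J_1=(V_0+d)/\lambda\le\varepsilon$.

To prove (iii), let $V\le\delta$. Then $J_1=V/\lambda\le\varepsilon$. If $V_0>\varepsilon$, then $j=J_0\le M\le W$, so $d\ge-\delta$ by (5). This gives $V>\varepsilon-\delta\ge\delta$, a contradiction.

To prove (iv), let $J\le\delta$. If $x_0$ were not open, then $x_1$ would be open by (ii), hence not short. We would get $J=J_0+V_1/\lambda>\varepsilon>\delta$. So $x_0$ is open, and therefore $V_0>\varepsilon>0$. If $V_1>\varepsilon$, then $J_1\le M$ and $d=\lambda J_1-V_0\le W$, so $J_0=j\ge-\delta$ by (5). This gives $J>-\delta+\varepsilon/\lambda=\delta$, a contradiction.

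Finally, $VJ\le P_n$ follows from (9) and (5). If $x$ were both short and open, then so would be $x_0$, by (iii) and (iv). This proves (i) at level $n$.

*Step 5: there is no solution.* Suppose that $w\in L^1$, $w\in G$ a.e. and $w\perp L$. By (10), almost every $w^{n,\omega}$ is a state. Let $\theta(\omega)$ be $1$ if $w^{0,\omega}$ is open, $-1$ if it is short, and $0$ otherwise. The function $\theta$ is measurable.

For $\omega=s_1s_2\cdots$, the ancestor of $(0,\omega)$ at level $n$ is $(n,s_{n+1}s_{n+2}\cdots)$. By (ii), applied at level $n+1$, its state is open with probability at least $\frac12$. On this event, which does not depend on $s_1,\dots,s_n$, assertions (iii) and (iv) give
$$\theta(\omega)=(-1)^{s_1+\dots+s_n}.$$
Thus $\|\theta-\theta\circ\iota_n\|_{L^1(\mathbb P)}\ge1$ for every $n\ge1$. This contradicts Lemma 2.5.

*Step 6: the case $m=1$.* Choose every $d$ to be a multiple of $\xi$, as is already the case for $Y_0$. Suppose that all $\xi$-components of $x\in\Lambda_n$ vanish. Induction using (7) and (8) shows that $V=0$, and that $x=0$ if moreover $J=0$. In particular, for $n\ge1$ we have $V_1=J_1=0$, so $x_1=0$.

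Now let $(0,\eta)\perp L$. By (10), $\eta$ vanishes at almost every node $(n,\omega)$ for which $\omega$ contains the digit $1$. Hence $\eta=0$ a.e. ∎

We can now state the main result.

**Theorem 4.3.** *Let $T:\mathbb R^m\rightrightarrows\mathbb R^m$ be maximal monotone, and let $\mathbf T$ be its superposition operator on $(0,1)$. The following statements are equivalent:*

(a) *$\varphi_T$ is finite-valued and $T$ is balanced;*

(b) *the inclusion* (3) *holds for every monotone $S$ with nonempty graph contained in $L^\infty$;*

(c) *for every null subspace $L\subseteq L^\infty$ and every constant $v\in Z$, there is $w\in L^1$ with $w\in\mathcal G(T)$ a.e. and $w-v\perp L$.*

**Proof.** (a) ⟹ (b) This is Theorem 3.2.

(b) ⟹ (c) The proof of Corollary 3.3 uses only (3).

(c) ⟹ (a) Suppose that $\varphi_T$ is not finite-valued. By Remark 2.4(a), there are $g_n\in G$ and $C>0$ with $|g_n|\to\infty$ and $\pi(g_n)\le C|g_n|$. We may assume that $g_n/|g_n|\to e$.

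Let $g\in G$. Dividing $\pi(g_n-g)\ge0$ by $|g_n|^2$ gives $\pi(e)\ge0$, so $\pi(e)=0$. Dividing the same inequality by $|g_n|$ gives $[g,e]\le C$. Hence (c) fails for $L=\mathbb Re$ and any $v$ with $[v,e]>C$.

Thus $\varphi_T$ is finite-valued, and $T$ is balanced by Proposition 4.2. ∎

## 5. The range of the sum

For scalar laws the characterization becomes explicit. In this section all functions are real-valued on $(0,1)$.

By a *skew operator* we mean a linear map $K:D\to L^\infty$ such that $\int\phi K\phi=0$ for all $\phi\in D$, where $D\subseteq L^\infty$ is a subspace dense in $L^2$. A *weak solution* of
$$Ku+\beta(u)=f\tag{11}$$
is a function $u\in L^1$ with $\beta(u)\in L^1$ and
$$\int(\beta(u)-f)\phi=\int uK\phi\qquad\forall\phi\in D.$$

**Corollary 5.1.** *Let $\beta:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $\beta(0)=0$. The following statements are equivalent:*

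(a) *equation* (11) *has a weak solution for every skew operator $K$ and every $f\in L^\infty$;*

(b) *$\beta$ is onto and there is $C\ge1$ such that*
$$|\beta(s)|\le C\,|\beta(-Cs)|\qquad\text{whenever }|s|\ge C.\tag{12}$$

*If $\beta$ is onto and* (12) *fails for every $C$, then for each constant $f\neq0$ there is a skew operator for which* (11) *has no weak solution.*

**Proof.** If $\beta$ is not onto, then (a) fails with $K=0$. Assume that $\beta$ is onto. Then $\varphi_\beta$ is finite-valued, by Remark 2.4(a).

We first check that (12) is equivalent to balance. Pairs of points whose abscissas have the same sign impose no restriction. So balance means that, for some $A\ge1$,
$$|t\beta(s)|\le A\bigl(1+s\beta(s)+t\beta(t)\bigr)\qquad\text{whenever }st<0.\tag{13}$$
Taking $t=-2As$ in (13) gives $|\beta(s)|\le|s|^{-1}+2A|\beta(-2As)|$. This implies (12), since $|\beta(s)|\to\infty$ as $|s|\to\infty$.

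Conversely, assume (12) and let $st<0$. If $|t|\le C|s|$, then $|t\beta(s)|\le Cs\beta(s)$. If $|t|>C|s|$ and $|s|\ge C$, then $|t\beta(s)|\le Ct\beta(t)$. If $|s|<C$, then $|t\beta(s)|$ is at most $t\beta(t)$ plus a constant. So (13) holds.

Now (b) implies (a), by Corollary 3.3 with $L=\{(\phi,-K\phi):\phi\in D\}$ and $v=(0,f)$.

If (12) fails, let $L$ be given by Proposition 4.2 for $v=(0,f)$, where $f\neq0$ is constant. By the last assertion of that proposition, the first projection $D$ of $L$ is dense in $L^2$. Since every element of $L$ is orthogonal to $L$, the same assertion shows that $L$ contains no nonzero pair $(0,\eta)$. Thus $L$ is the graph of $-K$ for a skew operator $K$, and (11) has no weak solution. ∎

**Remark 5.2.** Equation (11) is always weakly solvable for $\beta(s)=s+s^3$, for $\beta(s)=\sinh s$, and for $\beta(s)=e^s-e^{-2s}$. It can fail to be solvable for $\beta(s)=s+s_+^3$ and for $\beta(s)=s+e^s-1$, although both are strongly monotone. For $\beta(s)=s_+^{p-1}-s_-^{q-1}$ with $p,q>1$, condition (12) holds exactly when $p=q$.

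## 6. A differential system without weak solutions

The operator $K$ above is nonlocal. We now show that, if the law depends on the point, condition (B) cannot be dropped for differential constraints either. We use Kirszbraun's theorem [12]: a Lipschitz map from a subset of $\mathbb R^k$ to $\mathbb R^k$ extends to $\mathbb R^k$ with the same Lipschitz constant.

Let $\mathcal A$ be an infinite set of positive integers. For $n\ge1$ and $s\in\{0,1\}$, define $f_{n,s}:[-1,1]\to[-1,1]$ by
$$f_{n,s}(t)=t\quad(n\notin\mathcal A),\qquad f_{n,s}(t)=\min\{1,\,1+2(-1)^st\}\quad(n\in\mathcal A).$$
Put $\vartheta_n=1-(n+1)^{-2}$, $\rho_0=M_0=1$, and
$$\rho_n=\sqrt2\,\vartheta_n\rho_{n-1},\qquad M_n=\begin{cases}\vartheta_n^{-2}M_{n-1},&n\notin\mathcal A,\\ 2\vartheta_n^{-2}M_{n-1},&n\in\mathcal A.\end{cases}$$
Since $\prod_n\vartheta_n=\frac12$, we can choose $\mathcal A$ so sparse that $\cosh M_n=O(n)$.

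For $|t|\le1$, let $C_n(t)=\rho_n\cosh(M_nt)$ and $S_n(t)=\rho_n\sinh(M_nt)$. For $b\in\mathbb R$, let $t_n(b)\in[-1,1]$ be such that $S_n(t_n(b))$ is the point of $[S_n(-1),S_n(1)]$ nearest to $b$. Put $\psi_n(b)=C_n(t_n(b))$. The function $\psi_n$ has Lipschitz constant $\tanh M_n<1$.

**Lemma 6.1.** *For $n\ge1$ there are maps $F_n:\mathbb R^3\to\mathbb R^3$ with $F_n(0)=0$ and Lipschitz constants $k_n<1$, where $(1-k_n)^{-1}=O(n^4)$, having the following property. If*
$$(a,b_0,b_1)=F_n\bigl(b,\psi_{n-1}(b_0),\psi_{n-1}(b_1)\bigr),$$
*then $a=\psi_n(b)$ and $t_{n-1}(b_s)=f_{n,s}(t_n(b))$ for $s=0,1$.*

**Proof.** For $|t|\le1$, put
$$x(t)=\bigl(S_n(t),\,C_{n-1}(f_{n,0}(t)),\,C_{n-1}(f_{n,1}(t))\bigr),$$
$$y(t)=\bigl(C_n(t),\,S_{n-1}(f_{n,0}(t)),\,S_{n-1}(f_{n,1}(t))\bigr).$$
Let $\chi=\rho_n^2(1-\vartheta_n^2)$ and $\chi'=3\rho_n^2\cosh^2M_n$. Then
$$|x(t)|^2-|y(t)|^2=2\rho_{n-1}^2-\rho_n^2\ge\chi,\qquad |x(t)|^2\le\chi'.$$

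Given $t,t'$, put $\Delta=M_n|t-t'|$. Then $M_{n-1}|f_{n,s}(t)-f_{n,s}(t')|\le\vartheta_n^2\Delta$. We use the identity
$$(\sinh u-\sinh u')^2-(\cosh u-\cosh u')^2=2\big(\cosh(u-u')-1\big)$$
and the inequality $\cosh(\vartheta_n^2\Delta)-1\le\vartheta_n^4(\cosh\Delta-1)$. They give
$$|x(t)-x(t')|^2-|y(t)-y(t')|^2\ge2\bigl(\rho_n^2-2\rho_{n-1}^2\vartheta_n^4\bigr)(\cosh\Delta-1)\ge\chi\Delta^2.$$
Also $|x(t)-x(t')|^2\le\chi'\Delta^2$.

Hence the map $x(t)\mapsto y(t)$, $0\mapsto0$ is Lipschitz with constant $k_n=(1-\chi/\chi')^{1/2}$, which satisfies the stated bound. Extend it to $\mathbb R^3$, and precompose with the projection of the first coordinate onto $[S_n(-1),S_n(1)]$. This defines $F_n$.

For fixed $b$, the equation for $(b_0,b_1)$ is a fixed point equation for a contraction. Its unique solution is therefore $b_s=S_{n-1}(f_{n,s}(t_n(b)))$, and the assertions follow. ∎

On the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, consider vector fields
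$$X_\alpha=\partial_1+h_\alpha'(x_1)\partial_2,\qquad h_\alpha\in C^\infty(\mathbb T;\mathbb R),\quad\alpha=1,\dots,4.$$
Write $Xu=(X_1u_1,\dots,X_4u_4)$. Let $a:\mathbb T^2\times\mathbb R^4\to\mathbb R^4$ be a Carathéodory map with $a(\cdot,0)$ bounded. Assume that
$$\langle a(x,\xi)-a(x,\xi'),\xi-\xi'\rangle\ge\frac{|\xi-\xi'|^2}{\lambda(x)},\qquad|a(x,\xi)-a(x,\xi')|\le\lambda(x)|\xi-\xi'|,\tag{14}$$
where $\lambda\ge1$ belongs to $L^r$ for every $r<\infty$. A *weak solution* of
$$X_\alpha\,a_\alpha(x,Xu)=0,\qquad\alpha=1,\dots,4,\tag{15}$$
is a distributional solution with $u$, $Xu$ and $a(\cdot,Xu)$ integrable.

**Theorem 6.2.** *In this setting, the family $a(x,\cdot)$ satisfies* (F)*, and:*

(a) *if $a(x,\cdot)-a(x,0)$ is odd for a.e. $x$, then* (15) *has a weak solution;*

(b) *there are $h_\alpha$ and $a$ for which* (15) *has no weak solution.*

**Proof.** By (14),
$$\varphi_x(\xi,\eta)\le\langle\xi,\eta\rangle+\tfrac14\lambda(x)|\eta-a(x,\xi)|^2,$$
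which gives (F).

The characteristics of $X_\alpha$ are the closed curves $x_2=y+h_\alpha(x_1)$. Consider integrable functions $\xi_\alpha$ and $\eta_\alpha$. Then $X_\alpha\eta_\alpha=0$ means that $\eta_\alpha$ is constant on almost every characteristic. Similarly, $\xi_\alpha=X_\alpha u_\alpha$ for some integrable $u_\alpha$ if and only if $\int\xi_\alpha\,dx_1=0$ along almost every characteristic.

(a) Condition (B) holds by Remark 2.4(b) and Lemma 2.3(b). Apply Corollary 3.3 with $v=0$ to the null subspace of pairs $(X\phi,\tau)$, where $\phi$ is smooth, $\tau$ is bounded and $X\tau=0$.

(b) *The elements.* Put $F_0=\psi_0$. For $n\ge0$, the contraction equation
$$\eta-U=F_n(\eta+U)\tag{16}$$
defines $U=\Phi_n(\eta)$, on $\mathbb R$ if $n=0$ and on $\mathbb R^3$ otherwise. Any two of its solutions satisfy
$$\langle U-U',\eta-\eta'\rangle\ge\kappa_n\bigl(|U-U'|^2+|\eta-\eta'|^2\bigr),\qquad\kappa_n=\frac{1-k_n^2}{2(1+k_n^2)},$$
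where $k_0=\tanh1$.

Put $r_n=\kappa_n/2$ and $\Psi_n(\eta)=\Phi_n(\eta)-r_n\eta_1e_1$, with $e_1$ the first coordinate vector. Then $\Psi_n$ is strongly monotone and Lipschitz, hence bijective. The Lipschitz constant of $\Psi_n^{-1}$ and the reciprocal of its monotonicity constant grow at most polynomially in $n$. Moreover, $\Psi_n(0)=0$ for $n\ge1$.

*The wires.* For $n\ge0$, let
$$w_n=2^{-n-1},\qquad H_n=[w_n,2w_n),\qquad I_n=\Bigl[\tfrac1{2n+3},\tfrac1{2n+2}\Bigr],\qquad\ell_n=|I_n|,$$
and $R_n=I_n\times H_n$. The two halves of $H_n$ are $H_{n,s}=H_{n+1}+(1+s)w_{n+1}$, for $s=0,1$.

Index the four components by $\alpha=(s,e)\in\{0,1\}^2$. Choose $h_\alpha$ such that, on $I_n$,
$$h_\alpha=0\ \text{ if }n\equiv e\ (\mathrm{mod}\ 2),\qquad h_\alpha=-(1+s)w_n\ \text{ otherwise}.$$
These functions can be taken smooth, because $w_n$ decays exponentially while the gaps between the $I_n$ decay polynomially.

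For $y\in H_{n,s}$, the *wire* $\Gamma(n,y)$ is the characteristic $x_2=y+h_\alpha(x_1)$ of the component $\alpha=(s,n\bmod2)$. It crosses $R_n$ horizontally at height $y$, and $R_{n+1}$ horizontally at height $y-(1+s)w_{n+1}$. Distinct wires of the same component are disjoint.

Through a point of $R_n$ at height $y$, with $n\ge1$, pass the three wires
$$\Gamma(n,y),\qquad\Gamma(n-1,y+w_n),\qquad\Gamma(n-1,y+2w_n).$$
They belong to three distinct components, which we call *active* at that point, in this order. In $R_0$, only the component of $\Gamma(0,y)$ is active. Outside the rectangles, no component is active.

*The law.* Define $\eta=a(x,\xi)$ as follows.

- In $R_n$, the active components satisfy $\eta=\Psi_n^{-1}(\ell_n\xi)$.
- If $\alpha$ is not active at $x$, and $x$ lies on a wire $\Gamma(n,y)$ of that component, then $\eta_\alpha=r_n^{-1}(1-\ell_n-\ell_{n+1})\xi_\alpha$.
- In all other cases, $\eta_\alpha=\xi_\alpha$.

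The wires of level $n$ cover an area at most $w_n$, and the associated constants are polynomially bounded in $n$. So (14) holds with $\lambda$ in every $L^r$, $r<\infty$. The function $a(\cdot,0)$ is bounded, and it vanishes outside $R_0$.

*Nonexistence.* Suppose that $u$ is a weak solution, and put $\xi=Xu$ and $\eta=a(\cdot,\xi)$. On almost every horizontal segment of $R_n$, the active components of $\eta$ are constant. Let $U$ be the corresponding value of $\Phi_n$.

Integrate $\xi_\alpha$ along $\Gamma(n,y)$, where $y\in H_{n,s}$. The part over $I_n$ contributes $U_1-r_n\eta_\alpha$. The part over $I_{n+1}$ contributes $U'_{2+s}$, where $U'$ belongs to the segment crossed in $R_{n+1}$. The rest contributes $r_n\eta_\alpha$. The total is zero, so $U'_{2+s}=-U_1$.

Let $b_n(y)$ and $o_n(y)$ be the first coordinates of $\eta+U$ and $\eta-U$ on the segment of $R_n$ at height $y$. By (16) and the preceding identity, $o_0=\psi_0(b_0)$ and, for $n\ge1$,
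$$\bigl(o_n(y),\,b_{n-1}(y+w_n),\,b_{n-1}(y+2w_n)\bigr)=F_n\bigl(b_n(y),\,o_{n-1}(y+w_n),\,o_{n-1}(y+2w_n)\bigr).$$
Induction with Lemma 6.1 gives $o_n=\psi_n(b_n)$ for all $n$. It also shows that the measurable functions $\theta_n=t_n\circ b_n$ satisfy
$$\theta_{n-1}\bigl(y+(1+s)w_n\bigr)=f_{n,s}(\theta_n(y))\qquad\text{a.e.}$$
Identify each $H_n$ with $\Sigma$ by rescaling and binary expansion. The recursion becomes $\theta_{n-1}(s\omega)=f_{n,s}(\theta_n(\omega))$.

Let $k<n$ both belong to $\mathcal A$. For every $t$, at least one of $f_{n,0}(t)$ and $f_{n,1}(t)$ equals $1$. Hence $\theta_{n-1}(s_ns_{n+1}\cdots)=1$ with probability at least $\frac12$. For $i\in\mathcal A$ we have $f_{i,s}(\pm1)=\pm(-1)^s$. So, on that event,
$$\theta_0(s_1s_2\cdots)=\prod_{i\in\mathcal A,\ i<n}(-1)^{s_i}.$$
Thus $\|\theta_0-\theta_0\circ\iota_k\|_{L^1(\mathbb P)}\ge1$ for every $k\in\mathcal A$. This contradicts Lemma 2.5. ∎

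**Remark 6.3.** The system (15) is degenerate, since each unknown is differentiated in one direction only. We do not decide here whether (B) can be omitted when the constraint is given by the full gradient, that is, for systems $\operatorname{div}a(x,\nabla u)=f$ satisfying (F).
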